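# On the Learning Curve of Adaptive Networks: Transient Analysis by a Scalar Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Sayed proved that the mean-square error of every agent in an adaptive network follows, at all times, the error of one centralized recursion. This work gives a short proof of their theorem in its full generality. The proof assumes a bound on the root-mean-square size of the past iterates and shows that the next iterate obeys the same bound. It needs no change of basis, matrix inequality recursion, or Lyapunov function. It covers the original range of step-sizes, after a necessary correction of one misprint in that range. It also gives a range governed by the mixing time of the network, with no factor exponential in the number of agents.

## I. INTRODUCTION

Consensus and diffusion strategies let a group of agents solve a common problem by alternating noisy local updates with neighborhood averaging. When the step-sizes are constant, the agents first come into agreement, then move together toward a limit point, and finally fluctuate around it. The main theorem of Chen and Sayed [1, Theorem 5] makes this description precise. It bounds the gap between the learning curve of each agent and that of a centralized *reference* recursion, at every iteration.

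The difficulty is a feedback loop. Disagreement among the agents perturbs their centroid. The position of the centroid determines the size of the updates, and the updates create new disagreement. In [1], the loop is handled by propagating $N$ coupled energies through an $N\times N$ matrix recursion, in an argument that draws on ten appendices.

Here we cut the loop at one number, the largest root-mean-square (RMS) size $K$ of the points at which updates have been evaluated so far. Given $K$, the disagreement is a convergent sum, and the centroid is a single noisy contraction. Together they bound the next point by $qK+K_0$, and $q<1$ completes the induction. This argument is Appendix B. The other appendices contain the usual contraction estimate, the conversion to the constants of [1], and the expansion of a square.

**Notation.** Random quantities are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\|X\|_\infty$ is the largest absolute row sum of $X$. Matrices act blockwise on $x=\mathrm{col}\{x_1,\dots,x_N\}$, where each $x_k$ has $M$ entries. Thus $Xx$ stands for $(X\otimes I_M)x$, and $\mathbb 1y=\mathrm{col}\{y,\dots,y\}$. For one block and for a block vector, respectively, we write

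$$
[\![\boldsymbol x_k]\!]\triangleq\big(\mathbb E\|\boldsymbol x_k\|^2\big)^{1/2},\qquad [\![\boldsymbol x]\!]\triangleq\max_k\,[\![\boldsymbol x_k]\!].
$$

By the triangle inequality, every deterministic matrix $X$ with $N$ columns satisfies

$$
[\![X\boldsymbol x]\!]\le\|X\|_\infty[\![\boldsymbol x]\!].\tag{1}
$$

## II. PROBLEM FORMULATION

### A. Distributed Strategies

Agent $k$ holds a state $\boldsymbol w_{k,i}\in\mathbb R^M$ and uses the step-size $\mu\beta_k$. Here $\mu$ is the largest step-size, called $\mu_{\max}$ in [1], and the numbers $\beta_k\in[0,1]$ are fixed. With $B=\mathrm{diag}\{\beta_k\}$, the stacked states evolve by

$$
\boldsymbol\phi_{i-1}=A_1^T\boldsymbol w_{i-1},\qquad
\boldsymbol w_i=A_2^T\big(A_0^T\boldsymbol\phi_{i-1}-\mu B\hat{\boldsymbol s}_i\big),\tag{2}
$$

where $\hat{\boldsymbol s}_i\triangleq\mathrm{col}\{\hat{\boldsymbol s}_{k,i}(\boldsymbol\phi_{k,i-1})\}$ collects the random update vectors. The matrices $A_1,A_0,A_2$ are left-stochastic, that is, nonnegative with unit column sums. Setting two of them to $I$ gives consensus or one of the two diffusion strategies. The initial state $\boldsymbol w_0$ has finite second moment.

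### B. Relation to Prior Work

Shorter analyses than [1] are known for related statements.

- Sayed [2, Ch. 9] obtains the steady-state $O(\mu)$ bound for gradient updates from a rescaled Jordan form and a two-dimensional inequality recursion.
- Zeng, Doan and Romberg [3] use a Lyapunov function to bound the distance to the solution, for doubly-stochastic weights and Markovian data.
- Larsson and Michelusi [4] give a particularly simple treatment by contraction mappings, which requires symmetric weights and strongly convex costs.
- Heo, Shim and Lee [5] prove uniform tracking of a centralized trajectory over directed graphs, without noise.

I know of no proof other than [1] of the two-sided bound for left-stochastic weights, non-gradient updates and state-dependent noise.

The individual tools used below are not new. The centroid, the reference recursion, its contraction estimate, and the splitting (8) come from [1]. Summing the disagreement over powers of the combination matrix is the method of Nedić and Ozdaglar [6], who assume bounded subgradients. Choi and Kim [7] prove boundedness by induction for deterministic decentralized gradient descent. Closing a loop whose gain is below one is the small-gain principle, used for distributed optimization by Nedić, Olshevsky and Shi [8]. Step 2 of Appendix B is a variant of the noisy contraction estimate in [4]. Kluger, Attia and Koren [9] also reduce a decentralized method to a single-node recursion with a bias bounded in RMS.

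The contribution here is to combine these tools so that one scalar induction proves the whole theorem, with a gain small enough to cover its explicit step-size range.

## III. MODELING ASSUMPTIONS

The following are Assumptions 1–4 of [1].

**Assumption 1 (Network).** The matrix $A\triangleq A_1A_0A_2$ is primitive.

By the Perron–Frobenius theorem [10, Sec. 8.5], there is a positive vector $\theta$ with $A\theta=\theta$ and $\mathbb 1^T\theta=1$, and the matrices $R_j\triangleq(A^T)^j-\mathbb 1\theta^T$ tend to zero geometrically. Hence

$$
\tau\triangleq\sum_{j\ge0}\|A_1^TR_jA_2^T\|_\infty\;\le\;\tau_0\triangleq\sum_{j\ge0}\|R_j\|_\infty<\infty .
$$

Let $p\triangleq BA_2\theta$. This vector is nonnegative, and $\|p\|_1\le1$.

**Assumption 2 (Noise).** Let $\mathcal F_{i-1}$ be generated by the states up to time $i-1$. There are deterministic maps $s_k$ and constants $\alpha,\sigma_v\ge0$ such that, for every $\mathcal F_{i-1}$-measurable $\boldsymbol w$,

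$$
\mathbb E[\hat{\boldsymbol s}_{k,i}(\boldsymbol w)\mid\mathcal F_{i-1}]=s_k(\boldsymbol w),\qquad
\mathbb E\big[\|\hat{\boldsymbol s}_{k,i}(\boldsymbol w)-s_k(\boldsymbol w)\|^2\mid\mathcal F_{i-1}\big]\le\alpha\|\boldsymbol w\|^2+\sigma_v^2 .
$$

**Assumption 3 (Lipschitz updates).** For all $k,x,y$, we have $\|s_k(x)-s_k(y)\|\le\lambda_U\|x-y\|$.

**Assumption 4 (Monotone aggregate).** There is $\lambda_L>0$ such that, for all $x,y$,

$$
(x-y)^T\sum_kp_k[s_k(x)-s_k(y)]\ge\lambda_L\|x-y\|^2 .
$$

The individual $s_k$ need not be monotone or differentiable, and the noise may be correlated across agents. We abbreviate

$$
L\triangleq\|p\|_1\lambda_U,\qquad \ell\triangleq\lambda_U+\sqrt\alpha .
$$

Assumptions 3 and 4 imply $\lambda_L\le L$.

## IV. LEARNING BEHAVIOR: OVERVIEW OF MAIN RESULTS

The centroid of the network is $\boldsymbol w_{c,i}\triangleq\theta^T\boldsymbol w_i$. The reference recursion starts from $\bar w_{c,0}=\boldsymbol w_{c,0}$ and follows

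$$
\bar w_{c,i}=T(\bar w_{c,i-1}),\qquad T(x)\triangleq x-\mu\sum_kp_ks_k(x).\tag{3}
$$

Let $\boldsymbol h_i\triangleq R_i\boldsymbol w_0$, which is the disagreement left after $i$ rounds of averaging with no updates. Theorem 1 shows that, in RMS and uniformly in time,

$$
\boldsymbol w_{k,i}=\bar w_{c,i}+\boldsymbol h_{k,i}+O(\sqrt\mu).\tag{4}
$$

The theorem of Chen and Sayed, stated below as Theorem 2, follows by subtracting the limit point from (4) and squaring.

## V. STUDY OF ERROR DYNAMICS

Define the centroid error, the noise, and the error caused by evaluating updates away from the centroid:

$$
\check{\boldsymbol w}_{c,i}\triangleq\boldsymbol w_{c,i}-\bar w_{c,i},\qquad
\boldsymbol v_i\triangleq\hat{\boldsymbol s}_i-\mathrm{col}\{s_k(\boldsymbol\phi_{k,i-1})\},\qquad
\boldsymbol z_i\triangleq\mathrm{col}\{s_k(\boldsymbol\phi_{k,i})-s_k(\boldsymbol w_{c,i})\}.\tag{5}
$$

Recursion (2) can be written as

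$$
\boldsymbol w_i=A^T\boldsymbol w_{i-1}-\mu A_2^TB\hat{\boldsymbol s}_i .\tag{6}
$$

Iterate (6) back to time zero and multiply by $R_0$, using $R_0(A^T)^j=R_j$. This gives (7) below. Multiplying (6) by $\theta^T$ instead gives $\boldsymbol w_{c,i}=\boldsymbol w_{c,i-1}-\mu p^T\hat{\boldsymbol s}_i$, and subtracting (3) then gives (8).

**Lemma 1 (Error dynamics).** *For $i\ge0$ and $i\ge1$, respectively,*

$$
\boldsymbol w_i-\mathbb 1\boldsymbol w_{c,i}=\boldsymbol h_i-\mu\sum_{j=1}^iR_{i-j}A_2^TB\hat{\boldsymbol s}_j,\tag{7}
$$

$$
\check{\boldsymbol w}_{c,i}=\big[T(\boldsymbol w_{c,i-1})-T(\bar w_{c,i-1})-\mu p^T\boldsymbol z_{i-1}\big]-\mu p^T\boldsymbol v_i .\tag{8}
$$

## VI. TRANSIENT ANALYSIS

### A. Limit Point

**Lemma 2 (Reference recursion).** *Let $0<\mu<2\lambda_L/L^2$ and $\gamma_c\triangleq1-\mu\lambda_L+\frac12\mu^2L^2$. Then $\frac12\le\gamma_c<1$, and $T$ is $\gamma_c$-Lipschitz. The equation $\sum_kp_ks_k(w)=0$ has a unique solution $w^o$, and $\tilde w_{c,i}\triangleq w^o-\bar w_{c,i}$ satisfies $\|\tilde w_{c,i}\|\le\gamma_c^i\|\tilde w_{c,0}\|$.*

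*Proof:* See Appendix A. ∎

As in [1], we write the reference recursion as deterministic. If the initial centroid is random, everything below holds with $\|\tilde w_{c,i}\|$ read as $[\![\tilde w_{c,i}]\!]$.

### B. Mean-Square Stability

**Definition 1 (Loop gain).** For $0<\mu<2\lambda_L/L^2$, let

$$
\eta\triangleq\frac{\mu}{\sqrt{1-\gamma_c}}=\sqrt{\frac{\mu}{\lambda_L-\mu L^2/2}},\qquad
q(\mu)\triangleq\eta\|p\|_1\sqrt\alpha+(\mu+\eta^2L)\,\tau\ell .\tag{9}
$$

Such a step-size is *admissible* if $q(\mu)<1$.

Both $\eta$ and $q$ are nondecreasing in $\mu$ and tend to zero with it. In particular, all small step-sizes are admissible.

**Theorem 1 (Uniform tracking).** *Let Assumptions 1–4 hold and let $\bar\mu$ be admissible. There is a constant $C$ such that, for all $0<\mu\le\bar\mu$ and all $i\ge0$,*

$$
[\![\check{\boldsymbol w}_{c,i}]\!]\le C\sqrt\mu,\qquad
[\![\boldsymbol w_i-\mathbb 1\boldsymbol w_{c,i}-\boldsymbol h_i]\!]\le C\mu .\tag{10}
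$$

*Proof:* See Appendix B. ∎

### C. The Learning Curve

The theorem in [1] is phrased in Jordan coordinates, which we need only in order to match its statement. Let $N\ge2$, and write the Jordan decomposition as

$$
A^T=U\,\mathrm{diag}\{1,J\}\,U^{-1},\qquad U=[\,\mathbb 1\;\;U_L\,],\qquad U^{-1}=\mathrm{col}\{\theta^T,U_R\}.
$$

Let $\lambda\triangleq|\lambda_2(A)|<1$ be the spectral radius of $J$, and let $u_{L,k}$ be row $k$ of $U_L$. Let $S$ be the $(N-1)\times(N-1)$ matrix with ones on the superdiagonal and zeros elsewhere. Write $P[x]$ for the vector of squared norms of the blocks of $x$. The transient term of [1] is

$$
E_{k,i}\triangleq\|u_{L,k}\|^2\,\mathbb 1^T\Gamma_e^i\mathcal W_{e,0},\qquad
\Gamma_e\triangleq\lambda I+\frac{2}{1-\lambda}S,\qquad
\mathcal W_{e,0}\triangleq\mathbb EP[U_R\boldsymbol w_0].
$$

To state the step-size condition, put $a\triangleq\|A_1^TU_L\|_\infty$, $b\triangleq\|U_RA_2^T\|_\infty$, $\delta\triangleq(1-\lambda)/2$, and

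$$
\psi_0\triangleq4\max\Big\{\alpha\|p\|_1^2,\;\alpha\|p\|_1^2a^2,\;Nb^2\Big(\frac{3\lambda_U^2}{1-\lambda}+\alpha\Big),\;Na^2b^2\Big(\frac{\lambda_U^2}{1-\lambda}+\alpha\Big)\Big\}.
$$

With $\psi\triangleq\frac13\psi_0\delta^{-2N}$, the condition of [1] is

$$
0<\mu<\mu^\star\triangleq\min\Big\{\frac{\lambda_L}{L^2/2+\psi},\;\sqrt{\frac{\delta}{2\psi}},\;\frac{\lambda_L}{L^2/2+L^2a^2}\Big\},\tag{11}
$$

where the middle entry is $+\infty$ if $\psi=0$. In the last entry, [1] prints $A^TU_L$ in place of $A_1^TU_L$. The derivation in [1, Appendix J] leads to $A_1$, and Example 1 below shows that the correction is necessary.

**Lemma 3 (Conversion of constants).**

*(a) For all $k$ and $i$, $[\![\boldsymbol h_{k,i}]\!]^2\le E_{k,i}$.*

*(b) If $0<\mu\le\mu^\star$ and $\mu<2\lambda_L/L^2$, then $q(\mu)\le3/4$.*

*Proof:* See Appendix C. ∎

**Theorem 2 (Learning behavior; [1, Theorem 5]).** *Let Assumptions 1–4 hold, let $\bar\mu$ be admissible, and put $\tilde{\boldsymbol w}_{k,i}\triangleq w^o-\boldsymbol w_{k,i}$. There are constants $C_1,C_2$ such that, for all $0<\mu\le\bar\mu$, all $k$, and all $i\ge0$,*

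$$
\Big|\,\mathbb E\|\tilde{\boldsymbol w}_{k,i}\|^2-\|\tilde w_{c,i}\|^2\Big|
\le2E_{k,i}+2\|\tilde w_{c,0}\|\sqrt{E_{k,i}}+C_1\gamma_c^i\sqrt\mu+C_2\,\mu .\tag{12}
$$

*Every step-size satisfying (11) is admissible. Unless $a=\psi_0=0$, so is $\mu^\star$ itself, and then one pair of constants serves the entire range (11).*

*Proof:* See Appendix D. ∎

### D. Interpretation of Results

The three terms of (4) are the three phases identified in [1]. The term $\boldsymbol h_{k,i}$ decays at a rate set by the network alone. The reference recursion then approaches $w^o$ at the rate $1-\Theta(\mu)$. The remainder leaves a mean-square error of order at most $\mu$. Squaring (10) also gives the $O(\mu)$ centroid error and the $O(\mu^2)$ steady-state disagreement of [1, Corollary 1]. The explicit coefficients in the intermediate Theorem 4 of [1] are not needed and are not rederived.

**Remark 1 (A mixing-time condition).** A step-size is admissible whenever

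$$
0<\mu\le\frac{\lambda_L}{8(1+\tau)\|p\|_1\ell^2}.\tag{13}
$$

Indeed, (13) implies $\mu L^2\le\lambda_L$, so $\eta^2\le2\mu/\lambda_L$. The first term of $q$ is then at most $1/2$, and the second is at most $3\mu L\tau\ell/\lambda_L\le3/8$.

Let $m$ be a mixing time, in the sense that $\|R_m\|_\infty\le1/2$. Since $R_{j+m}=R_jR_m$ and $\|R_j\|_\infty\le2$, we have $\tau\le4m$. By comparison, for consensus ($A_1=A_2=I$) the identity $U_RU_L=I$ gives $ab\ge1$. Condition (11) then forces $\mu<4^{-N}\lambda_L/\lambda_U^2$, however well the network is connected.

Two examples explain the qualifications attached to (11). Both have $N=2$ and $M=1$.

**Example 1 (The misprint).** Take $A_1=A_0=I$, $A_2=\epsilon I+\frac{1-\epsilon}2\mathbb 1\mathbb 1^T$, $B=\mathrm{diag}\{1,0\}$, $\hat{\boldsymbol s}_{k,i}(w)=w$, and $U_L=\mathrm{col}\{1,-1\}$. Then $\lambda_L=L=1/2$, $a=1$, and $\lambda=b=\|A^TU_L\|_\infty=\epsilon$. The threshold as printed is $4-O(\epsilon^2)$, so it allows $\mu=4-\epsilon$ for small $\epsilon>0$. However, $\boldsymbol w_i=F\boldsymbol w_{i-1}$ with $F=A^T\mathrm{diag}\{1-\mu,1\}$, and

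$$
\det(I+F)=-\tfrac12\epsilon(7-3\epsilon)<0 .
$$

Thus $F$ has an eigenvalue below $-1$, and the iterates can diverge.

**Example 2 (The case $a=\psi_0=0$).** Take $A_1=A_2=\frac12\mathbb 1\mathbb 1^T$, $A_0=B=I$, and $\hat{\boldsymbol s}_{k,i}(w)=w+\boldsymbol\xi_i$, with independent standard normal $\boldsymbol\xi_i$. Then $\mu^\star=2$, and the steady-state mean-square error is $\mu/(2-\mu)$. In this case no constant $C_2$ can serve all the way up to the endpoint.

## VII. CONCLUSION

The learning-curve theorem of Chen and Sayed rests on two facts: the reference map is a contraction, and the matrices $(A^T)^j-\mathbb 1\theta^T$ are summable. When errors are measured by their largest RMS value over the agents, the interaction of these facts reduces to the scalar inequality $qK+K_0\le K$.

## APPENDIX A: PROOF OF LEMMA 2

Expanding the square and using Assumptions 3 and 4,

$$
\|T(x)-T(y)\|^2\le(1-2\mu\lambda_L+\mu^2L^2)\|x-y\|^2=(2\gamma_c-1)\|x-y\|^2\le\gamma_c^2\|x-y\|^2 .
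$$

In particular $\gamma_c\ge1/2$, and $\mu<2\lambda_L/L^2$ gives $\gamma_c<1$. By Banach's theorem, the contraction $T$ has a unique fixed point $w^o$. The fixed points of $T$ are the zeros of $\sum_kp_ks_k$, so $w^o$ does not depend on $\mu$. Applying the Lipschitz bound $i$ times gives the last claim. ∎

## APPENDIX B: PROOF OF THEOREM 1

Let $H\triangleq\sum_{i\ge0}[\![\boldsymbol h_i]\!]\le\tau_0[\![\boldsymbol w_0]\!]$. For a constant $K\ge0$, to be chosen in Step 3, put

$$
\nu\triangleq\sqrt\alpha\,K+\sigma_v,\qquad G\triangleq\ell K+\sigma_v+\max_k\|s_k(0)\| .
$$

We prove by induction that $[\![\boldsymbol\phi_n]\!]\le K$ for every $n\ge0$. Suppose that $[\![\boldsymbol\phi_j]\!]\le K$ for $0\le j<n$, which is vacuous when $n=0$. Assumptions 2 and 3 give

$$
[\![\boldsymbol v_j]\!]\le\nu,\qquad[\![\hat{\boldsymbol s}_j]\!]\le G\qquad(1\le j\le n).
$$

In particular, all states up to time $n$ have finite second moments.

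*Step 1 (Disagreement).* Multiply (7) by $A_1^T$, and use $A_1^T\mathbb 1=\mathbb 1$ and (1). For $i\le n$,

$$
d_i\triangleq[\![\boldsymbol\phi_i-\mathbb 1\boldsymbol w_{c,i}]\!]\le[\![\boldsymbol h_i]\!]+\mu\tau G .\tag{14}
$$

*Step 2 (Centroid).* Let $x_i\triangleq[\![\check{\boldsymbol w}_{c,i}]\!]$ and $r\triangleq\eta\|p\|_1\nu$, and consider (8) for $1\le i\le n$. The bracket has RMS value at most $\gamma_cx_{i-1}+\mu Ld_{i-1}$. It is $\mathcal F_{i-1}$-measurable, and hence orthogonal to the noise term, whose RMS value is at most $\mu\|p\|_1\nu=r\sqrt{1-\gamma_c}$. Therefore

$$
x_i^2\le(\gamma_cx_{i-1}+\mu Ld_{i-1})^2+(1-\gamma_c)r^2 .
$$

Define $y_0=0$ and $y_i=\gamma_cy_{i-1}+\mu Ld_{i-1}$. Then $x_i\le r+y_i$ for $i\le n$. Indeed, $x_0=0$, and the bound at time $i-1$ gives

$$
x_i^2\le(\gamma_cr+y_i)^2+(1-\gamma_c)r^2\le(r+y_i)^2 .
$$

By (14), $y_n=\mu L\sum_{j<n}\gamma_c^{\,n-1-j}d_j\le\mu LH+\mu^2L\tau G/(1-\gamma_c)$. Hence

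$$
x_n\le\eta\|p\|_1\nu+\eta^2L\tau G+\mu LH .\tag{15}
$$

*Step 3 (Closing the loop).* By the triangle inequality, Lemma 2, (14) and (15),

$$
\begin{aligned}
[\![\boldsymbol\phi_n]\!]&\le[\![\bar w_{c,n}]\!]+x_n+d_n\\
&\le\|w^o\|+\|\tilde w_{c,0}\|+(1+\mu L)H+\eta\|p\|_1\nu+(\mu+\eta^2L)\tau G .
\end{aligned}
$$

The last line is affine in $K$, and its slope is $q(\mu)$ by (9). Write it as $q(\mu)K+K_0(\mu)$. Both coefficients are independent of $n$ and nondecreasing in $\mu$. The choice

$$
K\triangleq\frac{K_0(\bar\mu)}{1-q(\bar\mu)}
$$

therefore gives $[\![\boldsymbol\phi_n]\!]\le K$ for every $\mu\le\bar\mu$, which completes the induction.

Consequently (15) holds for all $n$, with $\nu$, $G$ and $H$ independent of $\mu$. Since $\eta^2\le\mu/(\lambda_L-\bar\mu L^2/2)$ and $\mu\le\bar\mu$, this is the first bound in (10). The second follows from (7), where the last term has RMS value at most $\mu\tau_0G$. ∎

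## APPENDIX C: PROOF OF LEMMA 3

We use two facts: $R_j=U_LJ^jU_R$, and the entries of $J$ are bounded in modulus by those of $\lambda I+S$.

*(a)* Convexity gives $(\lambda x+y)^2\le\lambda x^2+y^2/(1-\lambda)$, so $P[Jz]\le\Gamma_eP[z]$ entrywise for every block vector $z$. Since $\boldsymbol h_{k,i}=u_{L,k}J^iU_R\boldsymbol w_0$, the Cauchy–Schwarz inequality yields

$$
\mathbb E\|\boldsymbol h_{k,i}\|^2\le\|u_{L,k}\|^2\,\mathbb 1^T\mathbb EP[J^iU_R\boldsymbol w_0]\le E_{k,i}.
$$

*(b)* Expand $(\lambda I+S)^j$ and use $S^{N-1}=0$ and $\delta\le1/2$:

$$
\tau\le ab\sum_{m=0}^{N-2}\sum_{j\ge m}\binom jm\lambda^{j-m}
=ab\sum_{m=0}^{N-2}(2\delta)^{-m-1}
\le ab\,(N-1)(2\delta)^{1-N}\le\tfrac14ab\,\delta^{-N}.
$$

The first entry of $\psi_0$, with $\delta^{-2N}\ge16$, gives $\psi\ge16\alpha\|p\|_1^2$. Its last two entries, with $N(\lambda_U^2+\alpha)\ge\ell^2$, give $\sqrt\psi\ge\delta^{-N}b\,\ell\max\{1,a\}$. Thus

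$$
\|p\|_1\sqrt\alpha\le\tfrac14\sqrt\psi,\qquad\tau\ell\le\tfrac14\min\{1,a\}\sqrt\psi .
$$

The first and third entries of (11) give $\eta\sqrt\psi\le1$ and $\eta La\le1$. Since $\mu\le\eta$, we conclude that

$$
q(\mu)\le\tfrac14\,\eta\sqrt\psi\,(1+1+\eta La)\le\tfrac34 .\qquad∎
$$

## APPENDIX D: PROOF OF THEOREM 2

Let $X=[\![\tilde{\boldsymbol w}_{k,i}]\!]$, $Y=\|\tilde w_{c,i}\|$, and $C'=C(1+\sqrt{\bar\mu})$. By Theorem 1 and Lemma 3(a),

$$
|X-Y|\le[\![\boldsymbol w_{k,i}-\bar w_{c,i}]\!]\le\sqrt{E_{k,i}}+C'\sqrt\mu .
$$

Lemma 2 gives $Y\le\gamma_c^i\|\tilde w_{c,0}\|$, so

$$
\begin{aligned}
|X^2-Y^2|&\le|X-Y|^2+2Y|X-Y|\\
&\le2E_{k,i}+2C'^2\mu+2\gamma_c^i\|\tilde w_{c,0}\|\big(\sqrt{E_{k,i}}+C'\sqrt\mu\big).
\end{aligned}
$$

Since $\gamma_c<1$, this proves (12) with $C_1=2C'\|\tilde w_{c,0}\|$ and $C_2=2C'^2$.

Finally, (11) shows that $\mu^\star\le2\lambda_L/L^2$, with equality only if $a=\psi_0=0$. The claims about admissibility therefore follow from Lemma 3(b). ∎
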